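# A Three-Halves Law for the Lasso Path in Gaussian Dictionaries of Bounded Redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimizer of $\frac12\|Ax-b\|_2^2+h\|x\|_1$ is piecewise affine in $h$, and the homotopy algorithm computes it with one step per piece. For random dictionaries, the number of steps is commonly expected to be linear in the dimension. We show that it is not, in general. Let $A$ be an $(n,m)$ Gaussian matrix with $m/n$ in a compact subset of $(1,\infty)$. Let $b=Ax_o+e$, where $x_o$ is fixed in advance and $e$ is independent white Gaussian noise, possibly zero. Over all noise levels and all $x_o$ with at most $\rho n$ nonzero entries, $\rho$ a small constant, the largest expected number of steps is of order $n^{3/2}$. Without any sparsity assumption it is $O(n^{3/2}\log n)$.**

**The extra steps come from the dynamic range of the signal. If the entries of such a sparse $x_o$ occupy $L$ octaves above the noise level, reaching that level takes $O(n\sqrt{L+1})$ steps on average. This order is attained for every $1\le L\le\rho n$.**

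***Index Terms*—Average-case complexity, basis pursuit, homotopy, Lasso, redundant dictionaries, sparse representations.**

## I. Introduction

A sparse representation of a vector $b$ in the columns of an $(n,m)$-matrix $A$ is often sought by solving

$$\min_x\ \tfrac12\|Ax-b\|_2^2+h\|x\|_1,\qquad h>0. \tag{QP}$$

The optimum $x(h)$ is piecewise affine. The homotopy algorithm [2], [3] follows it from $h=\infty$ downward, so its cost is governed by the number of breakpoints.

Fuchs [1] described this path for $b=Ax_o$ when $\|x_o\|_0<\frac12(1+1/M)$, with $M$ the mutual coherence of $A$. The support is then monotone in $h$, and there are at most $\|x_o\|_0$ breakpoints *whatever the amplitudes in $x_o$*. He noted that monotonicity can fail for larger supports, and suggested that the path could be the basis of an efficient algorithm. For redundant dictionaries his condition allows only $O(\sqrt n)$ components, whereas $\ell_1$ minimization recovers a number proportional to $n$ when $A$ is Gaussian.

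How long is the path in this larger range? Contrived instances have exponentially many breakpoints [4], but experiments and heuristics suggest a number linear in the dimension [3], [5], [6]. Polynomial bounds have been proved for randomly perturbed matrices [7], [8]. They assume $m\le n$ and a vector $b$ independent of the perturbation, and so exclude both redundant dictionaries and the model $b=Ax_o+e$.

We treat this model for Gaussian $A$ of bounded redundancy, fixed $x_o$ and Gaussian or zero noise. The worst-case exponent is $3/2$. For instance, the noiseless signal with entries $2^{-j}$, $j\le\rho n$, requires on average a number of steps of order $n^{3/2}$ when $\rho$ is a small constant. No fixed signal is worse by more than a factor $\log n$.

The mechanism can be described informally. Once a number of true components proportional to $n$ is active, so is a proportional number of false ones. Resolving $k$ further true components moves each normalized correlation with the residual by about $\sqrt{k/n}$, so about $\sqrt{nk}$ false components enter or leave. Components of very different sizes are resolved at different values of $h$, and their costs add up.

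Section II specifies the model, and Section III collects properties of (QP). In Section IV we bound the rate at which components leave the support. The theorems are stated and proved in Section V. Section VI contains a summary, a comparison with earlier results, and open questions.

## II. Problem Formulation

### A. The Model

Fix $1<\gamma_1\le\gamma_2$ and assume $\gamma_1n\le m\le\gamma_2n$. Let $a_0,a_1,\dots,a_m$ be independent $N(0,\mathrm{Id}/n)$ vectors in $\mathbb R^n$, and put

$$A=[a_1\cdots a_m],\qquad b=Ax_o+\epsilon a_0 .$$

The vector $x_o$ and the noise level $\epsilon\ge0$ are deterministic, and $p=\|x_o\|_0$.

We regard the noise as a column that cannot be selected. Thus $b=\tilde A\xi$, with $\tilde A=[a_0\ A]$ and $\xi=(\xi_0,\dots,\xi_m)=(\epsilon,x_o)$. We assume $\xi\ne0$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Positive constants $c,C$ depend only on $\gamma_1,\gamma_2$, while $c_\rho$ may also depend on $\rho$. Throughout, $n$ is large enough in terms of the same parameters. No constant depends on $\xi$.

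### B. Breakpoints and Exits

A *breakpoint* is a value of $h$ at which $\mathrm{sign}(x(h))$ is not locally constant. Let $K(H)$ be the number of breakpoints in $(H,\infty)$, and let $K=K(0)$.

An *exit* is a pair $(j,h)$ such that $h>0$ is the left endpoint of a maximal interval on which $x_j\neq0$. Let $X(H)$ count the exits with $h>H$. Every breakpoint is an endpoint of such an interval, and supports have at most $n$ elements. Hence

$$K(H)\le n+2X(H). \tag{1}$$

The *octave* $\ell\in\mathbb Z$ is the interval $(2^{\ell-1},2^\ell]$.

## III. Properties of the Quadratic Program

### A. Optimality Conditions

Put $t=1/h$ and

$$v=\xi-(0,x),\qquad r=b-Ax=\tilde Av,\qquad w=tr,\qquad u=A^Tw .$$

The optimality condition is $u\in\partial\|x\|_1$. The vector $w$ is the projection of $tb$ on the polytope

$$P=\{w:\ |a_j^Tw|\le1,\ 1\le j\le m\}.$$

Almost surely, for all $b$ and $h$, the optimum is unique and the columns with $|u_j|=1$ are linearly independent [9]. The optimum is continuous and piecewise affine in $(b,h)$.

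Let $I$ be the support of $x$, $\bar A$ the corresponding columns and $s$ the vector of signs. Let $\Pi$ be the orthogonal projector on the complement of the range of $\bar A$, of rank $\nu=n-|I|$. As in [1],

$$\bar x=\bar A^+b-h(\bar A^T\bar A)^{-1}s,\qquad w=d+t\Pi b,\qquad d=\bar A^{+T}s. \tag{2}$$

Define $\sigma=\|w\|/\sqrt n$ and $\lambda=\|\Pi w\|^2/\|w\|^2$. With a dot denoting differentiation in $t$, we have between breakpoints

$$t\dot w=\Pi w,\qquad b^T\dot w=\|\dot w\|^2,\qquad t\dot\sigma=\sigma\lambda . \tag{3}$$

Call an index $j\geq1$ *tied* if $x_j=0$ and $|u_j|=1$. An index is tied whenever it enters or leaves the support.

*Lemma 1:* For fixed $h$, almost surely no index is tied. Almost surely there is no $h$ at which two indices are tied.

*Proof:* Fix $(I,s)$ and $j\notin I$. For fixed $h$, (2) expresses $u_j$ as a polynomial in $a_j$ that vanishes at $a_j=0$. It therefore equals $\pm1$ with probability zero.

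If $\nu=0$ or $\xi$ vanishes outside $I$, then $u_j=a_j^Td$ does not depend on $h$, and this also gives the second claim. Otherwise, eliminating $t$ from $u_j=y$ and $u_k=y'$, where $y,y'=\pm1$, gives

$$(y-a_j^Td)\,a_k^T\Pi b-(y'-a_k^Td)\,a_j^T\Pi b=0 .$$

The left side is a polynomial in the columns outside $I$. When these columns lie on one line in the range of $\Pi$, it reduces to a product of two nonzero linear forms. It is thus a nonzero polynomial and vanishes with probability zero. □

We shall often delete one column $a_j$ from the dictionary while keeping $b$. Primes denote the resulting objects $A'$, $P'$, $w'$. By the optimality condition and uniqueness,

$$x_j=0\iff|a_j^Tw'|\le1,\qquad\text{and then } w=w'. \tag{4}$$

### B. Gaussian Matrices

Let $R=\sqrt m\,\|A^+\|$, so that $\|w\|\le R$ on $P$. We use two standard facts, both found in [10] or [11].

1. For an $(n,k)$-matrix with independent $N(0,1/n)$ entries, outside an event of probability $2e^{-n\tau^2/2}$, the norm is at most $1+\sqrt{k/n}+\tau$ and, if $k\le n$, the least singular value is at least $1-\sqrt{k/n}-\tau$.
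2. For $\tau\ge1$, $\Pr\{\|A^+\|\ge e\tau\sqrt{mn}/(m-n+1)\}\le\tau^{-(m-n)}$.

Consequently $\exp(\|\tilde A\|^2)$, $R/\sqrt n$ and $R'/\sqrt n$ have bounded moments of any fixed order.

Let $\Omega$ be the event that $\|\tilde A\|\le C_0$ and that, for each $k\le n$, every submatrix of $k$ columns of $\tilde A$ has its singular values within $C_0(k/n)^{1/4}$ of one. Let $\Omega_*\subset\Omega$ be the same event with $C_0/2$ in place of $C_0$. Since $\log\binom{m+1}{k}\le C\sqrt{kn}$, a union bound lets us fix $C_0\ge1$ with

$$\Pr(\Omega_*^c)\le e^{-\sqrt n}.$$

Define

$$\rho_1=(4C_0)^{-4},\qquad \rho_0=\frac{\rho_1}{400C_0^2},\qquad h_\epsilon=\frac{\epsilon}{\sqrt{\rho_0n}} . \tag{5}$$

On $\Omega$, any set of at most $\rho_1n$ columns has singular values in $[3/4,5/4]$. The value $h_\epsilon$ is a constant multiple of the standard deviation of one noise sample.

### C. Two Integrations by Parts

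The next lemma is needed when the support has nearly $n$ elements, where $\Omega$ gives no information.

*Lemma 2:* Fix $h>0$. For $0\le j\le m$ with $\xi_j\neq0$,

$$\Pr\{j\notin I,\ \nu\ge1\}\le Cn^{3/2}h/|\xi_j| . \tag{6}$$

Moreover, the variable $Z\ge0$ defined by $Z^2=(\nu-1)(\nu-2\lambda)\|v\|^2/\|r\|^2$ satisfies

$$\mathbb EZ^2\le n(m+1)+2n^2. \tag{7}$$

*Proof:* The map $a_j\mapsto w'$ is Lipschitz, where $P'=P$ if $j=0$. Its divergence is almost everywhere $t\xi_j\nu'$, with $\nu'$ the dimension of the smallest face of $P'$ containing $w'$. Gaussian integration by parts gives

$$t|\xi_j|\,\mathbb E\nu'=n\,|\mathbb E\,a_j^Tw'|\le n\,\mathbb E[\|a_j\|R']\le Cn^{3/2}.$$

Almost surely $\nu'=\nu$ when $j\notin I$, and (6) follows.

For (7) we use the second-order Stein identity [12]. If $a\sim N(0,\mathrm{Id}/n)$, and a vector field $f$ and its weak derivative $Df$ are square integrable, then

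$$\mathbb E\,(n\,a^Tf-\mathrm{tr}\,Df)^2=n\,\mathbb E\|f\|^2+\mathbb E\,\mathrm{tr}\,(Df)^2 . \tag{8}$$

To ensure regularity, add $\frac\alpha2\|x\|^2$ to the criterion, with $\alpha>0$. The optimum is then locally Lipschitz in $\tilde A$, and ties have probability zero as in Lemma 1. Set

$$f=r/\|r\|,\qquad Q=\mathrm{Id}-ff^T,\qquad \Pi_\alpha=\mathrm{Id}-\bar A(\bar A^T\bar A+\alpha\,\mathrm{Id})^{-1}\bar A^T .$$

Differentiating $\bar A^Tr=hs+\alpha\bar x$ with respect to $a_j$ gives $D_jr=v_j\Pi_\alpha-z_jr^T$. Here $z_j$ is the column of $\bar A(\bar A^T\bar A+\alpha\,\mathrm{Id})^{-1}$ indexed by $j$ if $j\in I$, and is zero otherwise. Hence

$$D_jf=\frac{v_j}{\|r\|}Q\Pi_\alpha-Qz_jf^T .$$

We have

$$\|z_j\|\le\alpha^{-1/2},\qquad \|v\|\le\|\xi\|+\frac{\|b\|^2}{2h},\qquad \frac1{\|r\|}\le\frac1{\|b\|}+\frac{\|A\|}h .$$

So $D_jf$ and $\|v\|/\|r\|$ are square integrable. The only possible singularity of the bounded field $f$ is the single value of $a_j$ where $b=0$, which does not affect weak differentiability. Thus (8) applies.

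Let $\tau_1=\mathrm{tr}\,Q\Pi_\alpha$ and $\tau_2=\mathrm{tr}\,(Q\Pi_\alpha)^2$. Because $f^TQ=0$,

$$\mathrm{tr}\,D_jf=\tau_1v_j/\|r\|,\qquad \mathrm{tr}\,(D_jf)^2=\tau_2v_j^2/\|r\|^2 .$$

Sum (8) over $j=0,\dots,m$ and use $\sum_jv_ja_j^Tf=\|r\|$. This gives

$$\mathbb E\Big[(\tau_1^2-\tau_2)\frac{\|v\|^2}{\|r\|^2}\Big]=n(m+1)+2n\,\mathbb E\tau_1-n^2\,\mathbb E\|\tilde A^Tf\|^2\le n(m+1)+2n^2 .$$

The integrand on the left is nonnegative, since $Q\Pi_\alpha Q$ is positive semidefinite. By Lemma 1, almost surely the signs for small $\alpha$ are those for $\alpha=0$. Therefore $\tau_1\to\nu-\lambda$ and $\tau_2\to\nu-2\lambda+\lambda^2$ as $\alpha\to0$. Fatou's lemma gives (7). □

## IV. Behavior of the Support Along the Path

### A. Counting the Exits

For $1\le j\le m$, $j\notin I$, put

$$S_j=\big(-\mathrm{sign}(u_j)\,a_j^T\Pi w\big)_+,\qquad \omega_j=\exp\Big(-\frac{1-u_j^2}{2\sigma^2}\Big).$$

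By (3), $S_j$ is the speed in $\log t$ at which $u_j$ moves toward zero. Define

$$G(h)=\sum_{j\ge1,\ j\notin I}S_j\Big(1+\omega_j(\nu-1)_+\frac{t|\xi_j|}{\|w\|^2}\Big). \tag{9}$$

*Proposition 1:* The exits can be split into regular and exceptional ones, $X=X_{\rm reg}+X_{\rm exc}$, so that for every $H\ge0$

$$\mathbb EX_{\rm reg}(H)\le2\,\mathbb E\int_{H/2}^\infty G\,\frac{dh}h ,$$

while

$$\mathbb EX_{\rm exc}(0)\le Cn^{3/2},\qquad \mathbb E[X_{\rm exc}(0)\mathbf 1_{\Omega^c}]\le C.$$

At an exceptional exit, at least $n-1$ entries of $u$ have modulus one.

The difficulty is that $b$ depends on the column that leaves. We handle it with an exact symmetry: replacing $(a_j,h)$ by $(a_j+\delta w',\,h+\delta\xi_j)$ leaves $w'$ unchanged. This carries a configuration in which $j$ exits to configurations in which $j$ is strictly inactive.

*Proof:* Fix $j\ge1$ and condition on all the other columns. Write $a=a_j$ and $b=b_0+\xi_ja$. In this proof only, write $w$ for $w'$. By symmetry we may assume $\xi_j\ge0$.

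*1) The case $\xi_j=0$.* The path $w$ is independent of $a$. Decompose $a=a^\circ+yw/\|w\|^2$, where $a^\circ\perp w$ is independent of $y\sim N(0,\sigma^2)$. Put

$$S(y)=\big(-\mathrm{sign}(y)\,a^{\circ T}\Pi w-|y|\lambda\big)_+ . \tag{10}$$

This equals $S_j$ when $|y|<1$. Apply Rice's formula on each affine piece of the Gaussian process $t\mapsto a^Tw$. By (4), the expected number of exits of $j$ is

$$\int_H^\infty\sum_{y=\pm1}\varphi_\sigma(y)\,\mathbb ES(y)\,\frac{dh}h ,$$

where $\varphi_\sigma$ is the density of $y$. On each side of zero, $\varphi_\sigma(y)$ and $S(y)$ are nonincreasing in $|y|$. The sum is therefore at most

$$\int_{-1}^1\varphi_\sigma(y)\,\mathbb ES(y)\,dy=\mathbb E[S_j\mathbf 1_{j\notin I}].$$

All these exits are declared regular.

*2) Coordinates when $\xi_j>0$.* Let $F$ range over the faces of $P'$, including $P'$ itself. Let $\nu$ be the dimension of $F$, $\Pi$ the projector on its direction space, and $N_F$ its normal cone. Every pair $(a,h)$ gives a unique decomposition

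$$b_0+\xi_ja=hw+q,\qquad w\in\mathrm{relint}\,F,\quad q\in N_F .$$

Conversely, $(w,q)$ with $w\neq0$ and the value $y=a^Tw$ determine $h$ and $a$:

$$h=\eta(y):=\frac{\xi_jy+(b_0-q)^Tw}{\|w\|^2},\qquad a=a(y):=\frac{\eta(y)w+q-b_0}{\xi_j}.$$

Here $a(y)=a^\circ+yw/\|w\|^2$, with $a^\circ=a(0)\perp w$. Define $S(y)$ by (10). Let $W=\xi_j^{1-n}\phi(a^\circ)/\|w\|^2$, where $\phi$ is the density of $a$. Note that $W$ does not depend on $y$.

At fixed $h$, the map $(w,q)\mapsto a$ has Jacobian $\xi_j^{-n}h^\nu$. Also $dh=\xi_j\,dy/\|w\|^2$. Thus, for every function $\psi(a,h)\ge0$,

$$\mathbb E\int_0^\infty\psi\,\frac{dh}h=\sum_F\int_{\eta(y)>0}\psi\;We^{-y^2/2\sigma^2}\eta(y)^{\nu-1}\,dy\,dw\,dq . \tag{11}$$

Next fix $y$, and identify a tangent vector $(\delta w,\delta q)$ with $\delta w+\delta q\in\mathbb R^n$. The derivative of $(w,q)\mapsto\xi_ja(y)$ is

$$\eta\Pi+(\mathrm{Id}-\Pi)+\frac{w}{\|w\|^2}\big[\Pi(b_0-2\eta w)-(\mathrm{Id}-\Pi)w\big]^T .$$

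By the rank-one determinant formula, its determinant is

$$\eta^{\nu-1}\,\frac{b_0^T\Pi w-\eta\|\Pi w\|^2}{\|w\|^2}=-\eta^{\nu-1}\,\frac{\xi_j\,a(y)^T\Pi w}{\|w\|^2}.$$

The points with $q$ on the relative boundary of $N_F$ have an image of measure zero. At all other points $t\dot w=\Pi w$, so an exit at level $y=\pm1$ requires $y\,a^T\Pi w\le0$. By the area formula, the expected number of exits of $j$ at level $y$ with $h>H$ is at most

$$\sum_{F:\ \nu\ge1}\int_{\eta(y)>H}We^{-1/2\sigma^2}\eta(y)^{\nu-1}S(y)\,dw\,dq . \tag{12}$$

The same bound holds for the exits in any measurable set of $(w,q)$, with the integral restricted to that set.

*3) Regular exits.* Call an exit exceptional if $y=1$, $\nu=1$ and $\eta(0)<\eta(1)/2$. For the others, we compare the integrands of (12) and (11) at fixed $(w,q)$. The function $\eta$ is increasing, so for $y=-1$

$$e^{-1/2\sigma^2}\eta(-1)^{\nu-1}S(-1)\le\int_{-1}^0e^{-y^2/2\sigma^2}\eta(y)^{\nu-1}S(y)\,dy .$$

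For $y=1$, let $U=\{y\in[0,1]:\eta(y)\ge\eta(1)/2\}$. We claim that

$$\eta(1)^{\nu-1}\le2\int_U\eta(y)^{\nu-1}\Big(1+\frac{(\nu-1)\xi_j}{\eta(y)\|w\|^2}\Big)dy .$$

Indeed, the integrand is $\eta^{\nu-1}$ plus its derivative. If $U=[0,1]$, its integral is at least $\eta(1)^{\nu-1}$. Otherwise $\nu\ge2$, and the derivative alone integrates to $(1-2^{1-\nu})\eta(1)^{\nu-1}$.

Now multiply by $We^{-1/2\sigma^2}S(1)$, and use $S(1)\le S(y)$ and $e^{-1/2\sigma^2}=\omega_je^{-y^2/2\sigma^2}$. All the comparison points have $|y|<1$ and $h>H/2$. By (4), they are configurations of the full problem with $j\notin I$. By Lemma 1, $\nu$ and $\Pi$ have there their meaning of Section III, outside a null set. Applying (11) and summing over $j$ gives the first assertion.

*4) Exceptional exits.* Here $w$ lies on an edge of $P'$, so at least $n-1$ constraints are tight and

$$(n-1)/\|A'\|^2\le\|w\|^2\le R'^2 .$$

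Also $0<\eta(1)<2\xi_j/\|w\|^2$. This time we compare with $y\in[2,3]$. For such $y$,

$$\frac{\xi_j}{R'^2}\le\eta(y)\le\frac{4\xi_j\|A'\|^2}{n-1},\qquad S(1)\le R'\|a(y)\|,\qquad e^{-1/2\sigma^2}\le e^{8\|A'\|^2}e^{-y^2/2\sigma^2}.$$

By (12) and (11) with $\nu=1$, the conditional expectation of the number of exceptional exits of $j$ is at most

$$e^{8\|A'\|^2}R'\,\log\Big(\frac{4R'^2\|A'\|^2}{n-1}\Big)\,\mathbb E\|a\| . \tag{13}$$

The mean of (13) is at most $C\sqrt n$. Summing over $j$ gives the second assertion.

Finally, $\|a(y)-a(1)\|\le2\|A'\|/\sqrt{n-1}$. If the matrix with column $a(y)$ belongs to $\Omega_*$, the matrix with column $a(1)$ therefore belongs to $\Omega$. For exits occurring outside $\Omega$, we may thus replace $\|a\|$ by $\|a\|\mathbf 1_{\Omega_*^c}$ in (13). The Cauchy–Schwarz inequality bounds their total expectation by $Cn^{3/2}e^{-\sqrt n/2}$. □

### B. General Case

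*Proposition 2:* For all $x_o$ and $\epsilon$,

$$\mathbb E\int_0^\infty G\,\frac{dh}h\le Cn\sqrt{p+1}\,\log n,$$

$$\mathbb E\Big[\mathbf 1_{\Omega^c}\int_0^\infty G\,\frac{dh}h\Big]\le C,\qquad \mathbb E\int_0^\epsilon G\,\frac{dh}h\le Cn\log n .$$

*Proof:* We have $\sum S_j^2\le\|A\|^2\lambda\|w\|^2$, and $v_j=\xi_j$ outside $I$. Hence

$$G\le\|A\|\sqrt\lambda\,\Big(\sqrt m\,R+(\nu-1)_+\frac{\|v\|}{\|r\|}\Big).$$

For $\nu\ge3$, the last term is at most $\sqrt2Z$. For $\nu=2$, it equals $Z/\sqrt{2(1-\lambda)}$, and

$$1-\lambda=\frac{\|d\|^2}{\|w\|^2}\ge\frac{n-2}{\|A\|^2R^2}.$$

Also $G=0$ when $x=0$. Put $\lambda_*=\lambda\mathbf 1_{x\ne0}$ and $\Lambda=C(1+\|A\|)^2(1+R/\sqrt n)$. Then

$$G\le\Lambda\sqrt{\lambda_*}\,(n+Z). \tag{14}$$

When $x\ne0$ we have $1/\|A\|\le\|w\|\le R$, so (3) gives $\int\lambda_*\,dh/h\le\log(R\|A\|)$. Let $T$ be a deterministic set, with $|T|=\int_Tdh/h$. By (7), (14) and the Cauchy–Schwarz inequality,

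$$\mathbb E\int_TG\,\frac{dh}h\le Cn\sqrt{|T|\log n}. \tag{15}$$

For fixed $h$, Hölder's inequality and $\lambda_*\le1$ give

$$\mathbb EG\le Cn(\mathbb E\lambda_*)^{1/4},\qquad \mathbb E[G\mathbf 1_{\Omega^c}]\le Cne^{-\sqrt n/4}. \tag{16}$$

Let

$$\theta(h)=\max_{j:\ \xi_j\ne0}\min(|\xi_j|/h,\ h/|\xi_j|),\qquad T=\{\theta\ge n^{-12}\}.$$

Then $|T|\le24(p+1)\log n$. By (6), outside an event of probability $Cn^{5/2}\theta$, either $\nu=0$ or every $j\notin I$ has $|\xi_j|\le h$. In both cases $\|\Pi w\|\le\|\tilde A\|\sqrt{m+1}\,\theta$, so $\lambda_*\le\|\tilde A\|^4(m+1)\theta^2$. Hence $\mathbb E\lambda_*\le Cn^{5/2}\theta$, and

$$\mathbb E\int_{T^c}G\,\frac{dh}h\le Cn^{13/8}\int_{T^c}\theta^{1/4}\,\frac{dh}h\le Cn^{13/8}(p+1)n^{-3}\le C .$$

The first two assertions follow by using (15) and (16), respectively, on $T$.

For the third, assume $\epsilon>0$ and apply (15) to $[\epsilon n^{-12},\epsilon]$. Below this interval, use (16) with $\mathbb E\lambda_*\le Cn^{3/2}h/\epsilon$, which follows from (6) with $j=0$. □

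### C. Sparse Case

In this subsection $p\le\rho_0n$ and $h\ge h_\epsilon/2$. Let $J=\{j:|u_j|\ge1/2\}$, a set that contains $I$.

*Lemma 3:* On $\Omega$,

$$|J|\le\rho_1n/2,\qquad \sigma\le1,\qquad t\|v\|\le2\sqrt n,$$

and

$$\|w\|^2\ge c\sum_{j\ge1}\min(1,t^2\xi_j^2),\qquad G\le Cn\sqrt{\sigma\lambda}. \tag{17}$$

*Proof:* We always have $|J|\le4C_0^2\|w\|^2$. Suppose that $\|w\|^2\le50\rho_0n$. Then $|J|\le\rho_1n/2$, so $v$ has at most $\rho_1n$ nonzero entries, and $\|v\|\le2h\|w\|$. Since $u_jv_j\le0$ when $\xi_j=0$,

$$h\|w\|^2=w^T\tilde Av\le2\epsilon\|w\|+\sqrt p\,\|v\| .$$

It follows that $\|w\|\le2t\epsilon+2\sqrt p\le6\sqrt{\rho_0n}$. As $w$ is continuous in $t$ and starts from zero, this bound holds on the whole range considered. The first three claims follow.

The lower bound on singular values also gives

$$t\|\xi_{I^c}\|\le2t\|\Pi b\|=2\sqrt\lambda\,\|w\| . \tag{18}$$

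Together with $|I|\le C_0^2\|w\|^2$, this proves the first part of (17).

To bound $G$, first note that $\sum S_j\le\sqrt m\,C_0\|\Pi w\|\le Cn\sigma\sqrt\lambda$. Outside $J$ we have $\omega_j\le e^{-3/(8\sigma^2)}\le C\sqrt\sigma$.

For $j\in J\setminus I$, the identity $a_j^T\Pi w=u_j-a_j^Td$ gives $S_j\le|a_j^Td|$. The vector $d$ lies in the range of $\bar A$, and the Gram matrix of the columns in $J$ is within $C(|J|/n)^{1/4}\le C\sqrt\sigma$ of the identity. So $\|A_{J\setminus I}^Td\|\le C\sqrt\sigma\|w\|$.

Altogether, $(\sum\omega_j^2S_j^2)^{1/2}\le C\sqrt\sigma\|w\|$. By (18) and the Cauchy–Schwarz inequality, the second part of (9) is at most $Cn\sqrt{\sigma\lambda}$. □

*Lemma 4:* If $j\ge1$ and $\xi_j\ne0$, then

$$\Pr\{\Omega,\ u_j\ne\mathrm{sign}(\xi_j)\}\le C/(t\xi_j)^2 .$$

*Proof:* We may assume $t\xi_j\ge8$. Replace $\xi_j$ by a parameter $\zeta\in[0,\xi_j]$, and consider the continuous piecewise affine function $z(\zeta)=u_j+tx_j$. By (2), its slope is $t$ when $j\in I$ and $t\|\Pi a_j\|^2$ otherwise. On $\Omega$, Lemma 3 shows that the slope is at least $t/2$.

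If $u_j\ne1$ at $\zeta=\xi_j$, then $z(\xi_j)<1$. This forces $t|x_j|\ge t\xi_j/4$ at $\zeta=0$.

At $\zeta=0$, the column $a_j$ is exchangeable with the $m-p$ columns of zero weight, and $\Omega$ is invariant under permutations. Since $t^2\|v\|^2\le4n$ on $\Omega$, we get $\mathbb E[t^2x_j^2\mathbf 1_\Omega]\le C$ at $\zeta=0$. Markov's inequality completes the proof. □

Let $L$ be the number of octaves that contain some $|\xi_j|>h_\epsilon$ with $j\ge1$.

*Proposition 3:* If $p\le\rho_0n$, then

$$\mathbb E\Big[\mathbf 1_\Omega\int_{h_\epsilon/2}^\infty G\,\frac{dh}h\Big]\le Cn\sqrt{L+1}.$$

*Proof:* Consider an octave $\ell$ that meets $(h_\epsilon/2,\infty)$. Put $t=2^{-\ell}$, $\Delta=w(2t)-w(t)$ and $Y=t\,b^T\Delta$. By (3),

$$\|\Delta\|^2\le Y,\qquad \|w(2t)\|^2-\|w(t)\|^2\le4Y .$$

Let $b_s$ be the part of $b$ formed by the noise and the components with $t|\xi_j|\le1$. Then

$$Y\le2t\sum_{j\ge1,\ t|\xi_j|>1}|\xi_j|\,\mathbf 1\{u_j(t)\ne\mathrm{sign}(\xi_j)\}+t\|b_s\|\sqrt Y .$$

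The last term is at most $(t^2\|b_s\|^2+Y)/2$. Lemma 4 now gives

$$\mathbb E[Y\mathbf 1_\Omega]\le C\sum_{j\ge1,\ \xi_j\neq0}\min\Big(t^2\xi_j^2,\frac1{t|\xi_j|}\Big)+t^2\epsilon^2 . \tag{19}$$

Mark the $L$ occupied octaves and, if $\epsilon>0$, the octave of $h_\epsilon$. Let $T_k$ be the union of the octaves under consideration whose index is at distance exactly $k$ from the marked set. It consists of at most $2(L+1)$ octaves.

Sum (19) over the octaves of $T_k$. Each entry larger than $h_\epsilon$ contributes at most $C2^{-k}$. The smaller entries and the noise contribute at most $Cn(th_\epsilon)^2$ per octave, and hence $Cn2^{-k}$ in all. Therefore

$$\mathbb E\Big[\mathbf 1_\Omega\int_{T_k}|d(\sigma^2)|\Big]\le C2^{-k}.$$

The function $\sigma$ is monotone, and a subset of $[0,\infty)$ of measure $\mu$ satisfies $\int2\sigma\,d\sigma\ge\mu^2$. With (3), this yields

$$\int_{T_k}\sqrt{\sigma\lambda}\,\frac{dh}h\le|T_k|^{1/2}\Big(\int_{T_k}|d\sigma|\Big)^{1/2}\le C\sqrt{L+1}\,\Big(\int_{T_k}|d(\sigma^2)|\Big)^{1/4}.$$

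Apply (17) and Jensen's inequality, and sum over $k\ge0$. □

## V. Number of Breakpoints of (QP)

The theorems below hold in the model of Section II-A, with $\rho_0$ and $h_\epsilon$ given by (5).

*Theorem 1:* For every $x_o\in\mathbb R^m$ and every $\epsilon\ge0$,

$$\mathbb EK\le Cn^{3/2}\log n .$$

If moreover $\|x_o\|_0\le\rho_0n$, then

$$\mathbb EK\le Cn^{3/2}\qquad\text{and}\qquad\mathbb EK(h_\epsilon)\le Cn\sqrt{L+1}.$$

*Proof:* The first bound follows from (1) and Propositions 1 and 2.

For the second, bound the integral of $G$ in three parts. Proposition 2 covers the event $\Omega^c$, and also the range $h\le\epsilon$. Since $h_\epsilon\le\epsilon$, Proposition 3 covers the rest, with $L\le p$.

For the third, apply Proposition 1 with $H=h_\epsilon$. By Lemma 3, no exceptional exit with $h>h_\epsilon$ occurs on $\Omega$, so these exits contribute $O(1)$. Propositions 2 and 3 bound the regular ones. □

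The lower bounds use the following estimate.

*Lemma 5:* Suppose that $c_1\sqrt n\le\|w_1\|\le\|w_2\|\le\sqrt n$ and $w_1^T(w_2-w_1)\ge0$. For $a\sim N(0,\mathrm{Id}/n)$,

$$\Pr\{|a^Tw_1|<1<|a^Tw_2|\}\ge c_2\|w_2-w_1\|/\sqrt n ,$$

where $c_2>0$ depends only on $c_1$.

*Proof:* Write $a^Tw_2=(1+\alpha)g+\beta g'$, where $g=a^Tw_1$ and $g'$ is an independent standard normal variable. Then $0\le\alpha\le1/c_1$, $0\le\beta\le1$, and $\|w_2-w_1\|\le(\alpha+\beta)\sqrt n$.

The event holds if $g'\ge1$ and $(1-\beta)/(1+\alpha)<g<1$. This interval has length $(\alpha+\beta)/(1+\alpha)$, and the density of $g$ is bounded below on $[0,1]$. □

Two points $w_i=w(t_i)$ of a path, with $t_1<t_2$, always satisfy the inner product condition. Indeed, the projection inequality and (3) give

$$w_1^T(w_2-w_1)\ge t_1b^T(w_2-w_1)\ge0.$$

*Theorem 2:* There is a constant $B$ with the following property. Let $\|x_o\|_0\le\rho_0n$ and $0<\rho\le\rho_0$. Let $p_\ell$ be the number of entries of $x_o$ whose modulus lies in octave $\ell$. Then

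$$\mathbb EK(h_\epsilon)\ge c_\rho\sqrt n\,\sum_\ell\sqrt{p_\ell},$$

where the sum runs over those $\ell$ for which $2^\ell>Bh_\epsilon$ and at least $\rho n$ entries exceed $2^{\ell-1}$ in modulus.

*Proof:* Take $B\ge16$ large, fix such an $\ell$ with $p_\ell\ge1$, and put $t_1=2^{-\ell}/B$ and $t_2=B2^{-\ell}$. We first show that

$$\mathbb E\big[\|w(t_2)-w(t_1)\|\,\mathbf 1_\Omega\big]\ge c\sqrt{p_\ell}. \tag{20}$$

Let $|\xi_j|$ belong to octave $\ell$, say with $\xi_j>0$. Projections are nonexpansive, so setting $\xi_j$ to zero changes $u_j(t_1)$ by at most $t_1\xi_j\|a_j\|^2$. On $\Omega$ this is at most $1/2$. After the change, $u_j(t_1)$ has a symmetric distribution. Thus

$$\Pr\{\Omega,\ u_j(t_1)\le1/2\}\ge1/2-e^{-\sqrt n}.$$

By Lemma 4, $\Pr\{\Omega,\ u_j(t_2)\ne1\}\le1/10$ if $B$ is large enough. So, with probability at least $1/3$, $\Omega$ holds and $u_j$ moves by at least $1/2$.

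Let $\Phi\in[0,1]$ be the fraction of the $p_\ell$ indices for which this happens. Then $\mathbb E\sqrt\Phi\ge\mathbb E\Phi\ge1/3$, and

$$\|w(t_2)-w(t_1)\|\mathbf 1_\Omega\ge\frac{\sqrt{\Phi p_\ell}}{2C_0}.$$

This proves (20).

Now take $i\ge1$ with $\xi_i=0$. Deleting $a_i$ leaves a problem of the same kind, whose path $w'$ is independent of $a_i$. Both (20) and Lemma 3 apply to it. In particular, on its event $\Omega$,

$$c_\rho\sqrt n\le\|w'(t_1)\|\le\|w'(t_2)\|\le\sqrt n .$$

By Lemma 5 and (4), the index $i$ is inactive at $t_1$ and active at $t_2$ with probability at least $c_\rho\sqrt{p_\ell/n}$.

There are at least $n/2$ such indices $i$, and by Lemma 1 they enter at distinct breakpoints. The interval $[t_1,t_2]$ thus contains on average at least $c_\rho\sqrt{np_\ell}$ breakpoints. Each point belongs to at most $2\log_2B+1$ of these intervals, so we may sum over $\ell$. □

*Corollary 1:* Fix $0<\rho\le\rho_0$ and let $1\le L\le\rho n$. Suppose that $x_o$ has exactly $\lfloor\rho n/L\rfloor$ nonzero entries in each of $L$ octaves lying above $Bh_\epsilon$, and no others. Then

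$$c_\rho\,n\sqrt L\le\mathbb EK(h_\epsilon)\le Cn\sqrt L .$$

Moreover,

$$c_\rho\,n^{3/2}\le\sup_{\|x_o\|_0\le\rho n,\ \epsilon\ge0}\mathbb EK\le Cn^{3/2}.$$

*Proof:* The lowest $\lceil L/2\rceil$ occupied octaves satisfy the condition of Theorem 2 with $\rho/4$ in place of $\rho$. For the second statement take $L=\lfloor\rho n\rfloor$ and $\epsilon=0$. The upper bounds are in Theorem 1. □

Long paths are also typical, and do not merely raise the mean.

*Theorem 3:* Fix $0<\rho\le\rho_0$. Let $\epsilon=0$, let $\xi_j=2^{-j}$ for $1\le j\le p=\lfloor\rho n\rfloor$, and let the other entries vanish. With probability at least $1-e^{-c_\rho\sqrt n}$,

$$K\ge c_\rho\,n^{3/2}/\log^2n .$$

*Proof:* With an index $j\in[p/2,p]$ associate the window $[t_1,t_2]=[2^j/16,\ n2^j]$. Choose $N\ge c_\rho n/\log n$ indices whose windows are disjoint.

*1) Many windows have a large displacement.* On $\Omega$, the bound $t\|v\|\le2\sqrt n$ gives $u_j(t_2)=1$. Let $u_j^\circ$ be the value of $u_j(t_1)$ after all $\xi_i$ with $i\ge j$ are set to zero. By nonexpansiveness, $|u_j(t_1)-u_j^\circ|\le1/2$ on $\Omega$. So $\Omega$ and $u_j^\circ\le0$ together imply

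$$\|w(t_2)-w(t_1)\|\ge1/4. \tag{21}$$

Condition on the columns up to their signs, and reveal the signs in order. The variable $u_j^\circ$ depends only on the first $j$ signs, and is odd in the $j$th. Each event $\{u_j^\circ\le0\}$ therefore has conditional probability at least $1/2$. Outside an event of probability $e^{-cN}+e^{-\sqrt n}$, $\Omega$ holds and at least $N/4$ windows satisfy (21).

*2) A large displacement changes many signs.* Fix a window. Condition on the sign pattern at $t_1$, on its active columns, and on $a_1,\dots,a_p$. This determines $w_1=w(t_1)$. The remaining columns of $A$ are independent Gaussian vectors, each conditioned on $|a_i^Tw_1|\le1$. By Lemma 3, only patterns with at most $\rho_1n/2$ active columns need be considered.

At most $(2m+1)^k$ sign patterns differ from this one in at most $k\le\sqrt n$ places. Fix one of them, and condition also on its new active columns. Formula (2) at $t_2$ then determines a candidate $w_2$.

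Suppose that the candidate is the true $w(t_2)$, and that $\Omega$ and (21) hold. By Lemma 3, the pair $(w_1,w_2)$ then satisfies the hypotheses of Lemma 5, and $\|w_2-w_1\|\ge1/4$. For such a pair, each of the at least $n/2$ unrevealed columns independently violates $|a_i^Tw_2|\le1$ with probability at least $c_\rho/\sqrt n$. The candidate therefore lies in $P$ with probability at most $e^{-c_\rho\sqrt n}$.

Take $k=\lfloor c'\sqrt n/\log n\rfloor$ with $c'$ small in terms of $\rho$, and use a union bound over patterns and windows. Outside an event of probability $e^{-c_\rho\sqrt n}$, more than $k$ signs change in every window that satisfies (21). By Lemma 1, $K\ge Nk/4$. □

## VI. Conclusion

### A. Summary

Under the coherence condition of [1], the number of steps is bounded by the sparsity, whatever the amplitudes. For Gaussian dictionaries of bounded redundancy and a sparsity equal to a small fraction of $n$, the amplitudes determine the order of magnitude. The expected number of steps to the noise level ranges from $n$ to $n^{3/2}$.

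For such sparse signals and $\epsilon>0$, we have $L\le2+\log_2^+(\|x_o\|_\infty/h_\epsilon)$. The worst-case cost thus grows like the square root of the signal-to-noise ratio in decibels, until it saturates at $n^{3/2}$.

One step takes $O(mn)$ arithmetic operations. In our model, the whole path is therefore computed in $O(n^{7/2}\log n)$ expected operations for every fixed signal and noise level.

### B. Comparison With Earlier Results

Donoho and Tsaig [5] proved that the homotopy stops after $\|x_o\|_0$ steps under the coherence condition. For random dictionaries they observed the same property up to a sparsity of order $n/\log m$. Theorems 2 and 3 show that at linear sparsity even a bound $O(n)$ fails. Unlike the construction of Mairal and Yu [4], this requires no special dictionary, and the signal is chosen without knowledge of $A$.

The closest upper bounds concern a fixed $b$ and a matrix with $m\le n$, perturbed by Gaussian noise of relative size $\delta$. Li and Singer [7] obtain $O(n^{1.1}(m/\delta)^6)$ breakpoints with constant probability. Sharma [8, Th. 5.9] obtains $O(nm^{5/2}\delta^{-2}\log(nm/\delta))$ in expectation. These results allow a nonzero mean matrix, which ours do not. They do not apply when $b$ is generated by $A$, and that dependence is what our lower bounds exploit.

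Several ingredients are borrowed.

- Deleting columns to exploit their independence appears in [7], and is combined with a Gaussian crossing count in [8]. Step 1 of Proposition 1 is of this kind. Steps 2–4, for columns that carry signal, are new to our knowledge.
- The role of $a_j^Td$ in Lemma 3 is a quantitative form of implication (12) in [1].
- Lemma 2 uses the identity of Bellec and Zhang [12] in the spirit of Bellec's analysis of regularized residuals [13].
- The union bound in Theorem 3 is a sample compression argument [14].

### C. Extensions

For signals with more than $\rho_0n$ components, a factor $\log n$ separates our upper and lower bounds. We expect that it can be removed, but have not proved this. The constant $\rho_0$ is far below the recovery threshold of $\ell_1$ minimization, and no constant has been optimized. Unbounded redundancy, non-Gaussian dictionaries and noise chosen as a function of $A$ are not covered.
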